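# Sharp Generalization Bounds for Maximum Entropy Density Estimation without Complete Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Greiner and Wang bounded the estimation error of maximum entropy density estimation by the complexity of the feature functions, provided that every variable is observed. We remove this proviso. With arbitrary hidden variables, $M$ observations satisfy, up to a universal constant, the worst-case complete data bound for $M/(1+\kappa)$ observations, where $\kappa$ is the Kullback–Leibler diameter of the conditional distributions of the hidden variables. There is no logarithmic factor and no dependence on the size of the hidden space. For $N\ge(2+B)^2$ bounded features and weights of $\ell_1$ norm at most $B$, the resulting rate $B\min\{1,\sqrt{(1+B)\log N/M}\}$ is minimax optimal among estimates that lie in the model. A mixture estimate attains the complete data rate, with no loss from the hidden variables.

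**Keywords:** maximum entropy principle; hidden variables; generalization bound; Rademacher complexity; minimax rate

---

## 1. Introduction

The maximum entropy (ME) principle of Jaynes [1] selects the least committed distribution that reproduces the observed averages of given features. Its dual is maximum likelihood estimation in a Markov random field [2]. In mixture models, Boltzmann machines and many language models, the features also involve variables that are never observed. The latent maximum entropy (LME) principle of Wang, Schuurmans and Zhao [3] was designed for such models. This paper determines how much statistical accuracy is lost when some of the variables are hidden.

The complete data case is well understood. Barron and Sheu [4] treated exponential families on an interval. Dudík *et al.* [5] obtained the rate $B\sqrt{\log N/M}$ for $M$ samples, $N$ bounded features and weights of $\ell_1$ norm $B$. The main theorem of Wang, Greiner and Wang ([6], Theorem 1) bounds the error by the entropy integral of the linear combinations of the features, and Cortes *et al.* [7] gave related bounds in terms of Rademacher complexity. These arguments need the log-likelihood to be linear in the features, which fails as soon as one variable is hidden. For that case, Theorem 9 of [6] uses the covering numbers of a different class, obtained by exponentiating and marginalizing. Its constant can be exponential in $B$, and its authors point out the difficulty of treating the logarithm of the integral directly.

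The closest later results come from multi-class and structured prediction, where the same log-sum-exp function appears. Applied to a finite hidden space $\mathcal Z$, the vector contraction inequalities of Maurer [8] and of Foster and Rakhlin [9] lose a power of $|\mathcal Z|$. Lei *et al.* [10], Reeve and Kabán [11] and Mustafa *et al.* [12] use sup-norm covers. For norm-bounded linear classes, this reduces the loss to a power of $\log(M|\mathcal Z|)$. These bounds are effective when $\mathcal Z$ is small, but $\log|\mathcal Z|$ grows linearly with the number of hidden units, and the factors of $\log M$ remain in any case. Stability arguments [12,13] avoid $|\mathcal Z|$, but they require a convex objective, and the negative log-likelihood of incomplete data is not convex.

We show that the main theorem of [6] extends to arbitrary hidden variables, under its original boundedness assumptions and in terms of the original features. The cost is a factor $1+\kappa$ in the sample size, where $\kappa\le 4B$. We prove that no estimate in the model can avoid this cost, and that a mixture of models does avoid it.

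The proof applies the complete data bound to artificial samples in which the hidden variables are imputed. These samples describe a model accurately while carrying little information. The argument builds on several earlier ideas: Maurey's approximation by sampling [14], the identity between cumulative risk and mutual information [15], the information bound of Russo and Zou [16] and its chained form [17], and Marton's coupling [18]. Proofs are collected in the Appendix.

## 2. Maximum Entropy Estimation: Fully Observed Data

Let $f=(f_1,\dots,f_N)$ be bounded features on a space $\mathcal X$ with measure $\mu$, and let $\Omega\subset\mathbb R^N$ be compact. Put

$$g_\lambda(x)=\langle\lambda,f(x)\rangle,\qquad p_\lambda(x)=\Phi_\lambda^{-1}e^{g_\lambda(x)},\qquad B=\sup_{\lambda\in\Omega}\|\lambda\|_1\,\sup_{x\in\mathcal X}\|f(x)\|_\infty,$$

where the normalizing constants $\Phi_\lambda$ are assumed finite. The class $\mathcal G=\{g_\lambda:\lambda\in\Omega\}$ is then bounded by $B$.

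We observe $M$ independent draws from an arbitrary distribution $p_0$. Let $\mathcal L_0(\lambda)=-E_{p_0}\log p_\lambda$, and let $\tilde{\mathcal L}(\lambda)$ be its sample version. As in [6], $\hat\lambda$ minimizes $\mathcal L_0$ over $\Omega$ and $\lambda^*$ minimizes $\tilde{\mathcal L}$. Thus $p_{\lambda^*}$ is the ME estimate in its dual form. The *estimation error* of $\lambda$ is

$$\Delta(\lambda)=\mathcal L_0(\lambda)-\mathcal L_0(\hat\lambda).$$

It equals $D(p_0\|p_\lambda)-D(p_0\|p_{\hat\lambda})$ when these divergences are finite. It equals $D(p_{\hat\lambda}\|p_\lambda)$ when $p_{\hat\lambda}$ matches the feature expectations of $p_0$.

### 2.1. Generalization Bounds and the Complexity of the Features

Theorem 1 of [6] states that, with probability at least $1-\eta$,

$$\Delta(\lambda^*)\le\frac{4C_1}{\sqrt M}\,E\int\sqrt{\log\mathcal N(\mathcal G,\epsilon,d_x)}\,d\epsilon+2B\sqrt{\frac{2\log(1/\eta)}{M}},\tag{1}$$

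where $\mathcal N$ is the covering number in the empirical $L_2$ distance $d_x$. We take the integral over all $\epsilon>0$.

Let $\omega_1,\omega_2,\dots$ be independent uniform signs. We use the average and the worst-case Rademacher complexity,

$$\mathcal R_M(P)=E_{x_j\sim P}\,E_\omega\sup_{g\in\mathcal G}\frac1M\sum_{j=1}^M\omega_jg(x_j),\qquad \rho(m)=\sup_{x_1,\dots,x_m}E_\omega\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\omega_ig(x_i).$$

By Dudley's inequality [19], the first term of Equation (1) is at least $4\mathcal R_M(p_0)$. Throughout, $c$ and $C$ denote positive universal constants, and $\sigma g=\int g\,d\sigma$ for a signed measure $\sigma$. The following lemma is a variant of the classical comparison between type 2 and equal-norm type 2 [20].

**Lemma 1.** *Let $\sigma_1,\dots,\sigma_n$ be finite signed measures on $\mathcal X$, with masses $a_i=|\sigma_i|(\mathcal X)$. For every $m\ge1$,*

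$$E\sup_{g\in\mathcal G}\sum_{i=1}^n\omega_i\,\sigma_ig\le\rho(m)\big(3\sqrt m\,\|a\|_2+\|a\|_1\big).$$

*In particular,*

$$\rho(n)\le4\rho(m)\max\{1,\sqrt{m/n}\}.\tag{2}$$

The maximal inequality for $2N$ Rademacher sums gives

$$\rho(m)\le B\sqrt{2\log(2N)/m}.\tag{3}$$

With complete data, the resulting rate cannot be improved in the worst case. This fact is standard, and we record it for comparison.

**Proposition 1.** *Let $B>0$, $M\ge1$, $N\ge2$ and $\Omega=\{\|\lambda\|_1\le B\}$. There are $N$ features with values in $[-1,1]$ on a finite set such that every estimate $\tilde\lambda$ with values in $\Omega$ satisfies*

$$\sup_{p_0}E\,\Delta(\tilde\lambda)\ge cB\min\{1,\sqrt{\log N/M}\}.$$

We therefore strengthen Equation (1) by weakening its hypotheses.

## 3. Maximum Entropy Estimation: Partially Observed Data

Let $x=(y,z)\in\mathcal Y\times\mathcal Z$, let $\mu$ be a product measure, and suppose that only $y$ is observed. The hidden space $\mathcal Z$ is arbitrary. The model for the data is

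$$p_\lambda(y)=\Phi_\lambda^{-1}e^{F_y(g_\lambda)},\qquad F_y(g)=\log\int_{\mathcal Z}e^{g(y,z)}\mu(dz).$$

Now $p_0$ is any distribution on $\mathcal Y$, and $\mathcal L_0,\tilde{\mathcal L},\hat\lambda,\lambda^*,\Delta$ are defined from $p_\lambda(y)$. Section 2 is the case in which $\mathcal Z$ is a single point.

Two quantities measure how strongly the parameters act on the hidden variables:

$$\kappa=\sup_{y,\lambda,\lambda'}D\big(p_\lambda(z|y)\,\|\,p_{\lambda'}(z|y)\big),\qquad b=\sup_{y,z,z',\lambda,\lambda'}\langle\lambda-\lambda',f(y,z)-f(y,z')\rangle.$$

They satisfy $\kappa\le b\le4B$, and both vanish for complete data.

### 3.1. Consistency and Generalization Bounds

#### 3.1.1. Maximum Likelihood Estimate

Our main result makes no assumption beyond those of Section 2. Let $P_0$ be the completed distribution $p_0(y)\,p_{\hat\lambda}(z|y)$.

**Theorem 1.** *Define*

$$\varepsilon_M=2\mathcal R_M(P_0)+C\min\{1,b\}\;\rho\!\left(\left\lceil\frac M{1+\kappa}\right\rceil\right).\tag{4}$$

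*Then $E\,\Delta(\lambda^*)\le\varepsilon_M$. For every $\eta\in(0,1)$, with probability at least $1-\eta$, all $\lambda\in\Omega$ satisfy*

$$\Delta(\lambda)\le\tilde{\mathcal L}(\lambda)-\tilde{\mathcal L}(\hat\lambda)+\varepsilon_M+2B\sqrt{\frac{2\log(1/\eta)}M}.\tag{5}$$

*On this event, $\Delta(\lambda^*)\le\varepsilon_M+2B\sqrt{2\log(1/\eta)/M}$.*

For complete data, the second term of Equation (4) is zero. The theorem is then the usual Rademacher bound, which implies Equation (1). In general, Equation (2) gives

$$\varepsilon_M\le C\rho\big(\lceil M/(1+\kappa)\rceil\big)\le4C\sqrt{1+\kappa}\;\rho(M).\tag{6}$$

Theorem 1 rests on a comparison inequality for the log-integral-exp transform.

**Theorem 2.** *Fix $y_1,\dots,y_M\in\mathcal Y$ and $\lambda_0\in\Omega$. Let $\nu_j$ be the distribution $p_{\lambda_0}(z|y_j)$, regarded as a measure on $\{y_j\}\times\mathcal Z$. Then*

$$E_\omega\sup_{g\in\mathcal G}\frac1M\sum_{j=1}^M\omega_j\big(F_{y_j}(g)-\nu_jg\big)\le C\min\{1,b\}\;\rho\!\left(\left\lceil\frac M{1+\kappa}\right\rceil\right).$$

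The proofs of these two theorems do not use the linear parameterization. Under the usual measurability conventions, they apply to any class $\mathcal G$ bounded by $B$, so infinitely many features are allowed.

The proof of Theorem 9 in [6] multiplies the complexity of the functions $e^{F_y(g)}$ by the Lipschitz constant of the logarithm on their range. Already for one $\pm1$ feature and $\Omega=[-B,B]$, this gives order $e^{2B}/\sqrt M$. The sup-norm method of [10,11] gives order $\sqrt{|\mathcal Z|}\,\rho(M|\mathcal Z|)\log^{3/2}(M|\mathcal Z|)$ for a fixed range. That bound can be smaller than Equation (6) when $\kappa$ exceeds $\log^3(M|\mathcal Z|)$. However, it never has the order $\rho(M)$ as $M\to\infty$, and it grows polynomially in $|\mathcal Z|$ when $\rho(m)$ decays like $m^{-s}$ with $s<1/2$.

Equation (6) and Dudley's inequality give the first corollary.

**Corollary 1.** *Universal consistency: If $\rho(m)\to0$, then $E\,\Delta(\lambda^*)\to0$ uniformly in $p_0$, whichever variables are hidden. If $\rho(m)\le Am^{-s}$ for all $m$, then $E\,\Delta(\lambda^*)\le CA\,((1+\kappa)/M)^s$. If the entropy integral in Equation (1) is at most $J$ for all finite samples, then*

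$$E\,\Delta(\lambda^*)\le CJ\sqrt{(1+\kappa)/M}.$$

For the second, we use Equation (3), the bound $\Delta\le4B$, and the bounds $\rho(m)\le B_2/\sqrt m$ and $\kappa\le4B_2$, where $B_2=\sup_\Omega\|\lambda\|_2\sup_x\|f(x)\|_2$.

**Corollary 2.** *For every hidden space and every $p_0$,*

$$E\,\Delta(\lambda^*)\le CB\min\left\{1,\sqrt{\frac{(1+B)\log(2N)}M}\right\}\qquad\text{and}\qquad E\,\Delta(\lambda^*)\le CB_2\sqrt{\frac{1+B_2}M}.$$

#### 3.1.2. Latent Maximum Entropy and Regularized Estimates

Equation (5) holds uniformly over $\Omega$, so it covers the other estimates studied in [6]. Let $\lambda^{\rm MAP}$ minimize $\tilde{\mathcal L}+U^*$ over $\Omega$, where $U^*$ is any penalty. Let $\lambda^\diamond\in\Omega$ be the LME estimate, its regularized version, or any other function of the data.

**Corollary 3.** *Let $\varepsilon=\varepsilon_M+2B\sqrt{2\log(1/\eta)/M}$. With probability at least $1-\eta$,*

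$$\Delta(\lambda^\diamond)\le\varepsilon+\tilde{\mathcal L}(\lambda^\diamond)-\tilde{\mathcal L}(\hat\lambda),\qquad\Delta(\lambda^{\rm MAP})\le\varepsilon+U^*(\hat\lambda)-U^*(\lambda^{\rm MAP}).$$

The likelihood and penalty gaps also appear in Theorems 11–13 of [6]. The improvement is in the complexity term.

### 3.2. Optimality of the Bounds

#### 3.2.1. Estimates in the Model

Corollary 2 exceeds the complete data rate by a factor $\sqrt{1+B}$. This factor is necessary.

**Theorem 3.** *Let $B>0$, $M\ge1$, $N\ge(2+B)^2$ and $\Omega=\{\|\lambda\|_1\le B\}$. There are finite sets $\mathcal Y,\mathcal Z$ with counting measure, and $N$ features with values in $[-1,1]$, such that every estimate $\tilde\lambda$ with values in $\Omega$ satisfies*

$$\sup_{p_0}E\,\Delta(\tilde\lambda)\ge cB\min\left\{1,\sqrt{\frac{(1+B)\log N}M}\right\}.$$

In this range, Corollary 2 and Theorem 3 determine the worst-case minimax error in $B$, $N$ and $M$ simultaneously, and maximum likelihood attains it. By Equation (3) and $\kappa\le4B$, they also show that $1+\kappa$ in Theorem 1 cannot be replaced by an increasing function of smaller order.

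The proof follows Assouad's method, with hidden variables that decode an error-correcting code. Feldman [21] used codes in a related way for lower bounds in stochastic convex optimization.

#### 3.2.2. Mixture Estimate

The loss disappears if the estimate may leave the model. Let $\lambda_i$ be a measurable maximum likelihood estimate based on complete data $x_1,\dots,x_i$, with $\lambda_0\in\Omega$ fixed. Define the joint density

$$Q(x_1,\dots,x_{M+1})=\prod_{i=0}^Mp_{\lambda_i}(x_{i+1}).$$

Integrate out all hidden variables, and set

$$\bar p(y)=\frac1{M+1}\sum_{i=0}^MQ(y_{i+1}=y\mid y_1,\dots,y_i).$$

This is a mixture of the densities $p_\lambda(y)$, and it depends only on the observed data. Averaging predictive densities is a classical device; see [22].

**Theorem 4.** *For every hidden space and every $p_0$,*

$$E\big[-E_{p_0}\log\bar p(y)\big]-\mathcal L_0(\hat\lambda)\le32\,\rho(M).$$

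On the models of Theorem 3 with $M\ge(1+B)\log N$, every estimate in the model therefore has worst-case error at least $c\sqrt{1+B}$ times this bound. A gap of a similar kind is known for logistic regression [23].

## 4. Conclusions

The generalization bound for maximum entropy density estimation does not require complete observations. Hiding variables costs at most a factor of order $1+\kappa$ in the sample size, measured against the worst-case complexity of the original features. This order is optimal for estimates in the model, while a mixture estimate loses only a constant.

We have not optimized the constants, and we do not address the computation of the estimates. For the LME estimate, the bound still contains the empirical likelihood gap of Corollary 3.

## Appendix

Logarithms are natural, $H$ denotes entropy and $I$ denotes mutual information. We write $\operatorname{avg}$ for a uniform average over an index, and $\lesssim$ for inequality up to a universal constant.

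**Proof of Lemma 1.**

*Proof.* Put $R_k=k\rho(k)$ and $R_0=0$. This sequence is nondecreasing by Jensen's inequality, and it is subadditive. Hence $R_k\le(1+k/m)R_m$.

Each $\sigma_i$ is an average of measures $\pm a_i\delta_x$. By Jensen's inequality and the symmetry of $\omega_i$, we may assume $\sigma_i=a_i\delta_{x_i}$. We may also assume $s=\|a\|_2/\sqrt m>0$. We split the indices into two groups.

If $a_i\ge s$, let $k_i=\lfloor a_i^2/s^2\rfloor$, and let $S_i$ be a sum of $k_i$ independent signs. Then $\sum k_i\le m$. Khintchine's inequality [24] gives $E|S_i|\ge\sqrt{k_i/2}\ge a_i/(2s)$. The function $E\sup_g\sum\omega_it_ig(x_i)$ is convex in $t$ and even in each $t_i$, so it is nondecreasing in each $|t_i|$. Therefore

$$R_m\ge E\sup_g\sum_{a_i\ge s}S_ig(x_i)\ge\frac1{2s}E\sup_g\sum_{a_i\ge s}\omega_ia_ig(x_i).$$

Select each index with $a_i<s$ independently with probability $a_i/s$, and let $K$ be the number selected. By Jensen's inequality,

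$$E\sup_g\sum_{a_i<s}\omega_ia_ig(x_i)\le s\,ER_K\le sR_m+\|a\|_1R_m/m.$$

Adding the two bounds proves the first claim. Taking $a_i=1$ gives Equation (2). □

The proof of Theorem 2 uses two further lemmas. The first rests on a simple case of Marton's coupling [18].

**Lemma 2.** *Let $\omega$ be uniform on $\{\pm1\}^M$, and let $W$ be jointly distributed with $\omega$. Let $V(W)\subset\mathbb R^M$ be a finite set, bounded uniformly in $W$, and let $r=r(\omega,W)\in V(W)$. If $\omega'$ is uniform and independent of $W$, then*

$$E\langle\omega,r\rangle\le E\max_{u\in V(W)}\langle\omega',u\rangle+\sqrt{8\,I(\omega;W)\,E\|r\|_2^2}.$$

*Proof.* Let $t_j=E[\omega_j\mid W,\omega_1,\dots,\omega_{j-1}]$. The chain rule and Pinsker's inequality give $\sum_jEt_j^2\le2I(\omega;W)$.

We construct $\omega'$ from $\omega$ using independent coins. If $\omega_jt_j>0$, flip $\omega_j$ with probability $|t_j|/(1+|t_j|)$. Otherwise, leave it unchanged. Given $W$ and all earlier signs and coins, $\omega'_j$ is uniform. Hence $\omega'$ is uniform and independent of $W$.

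Moreover, $E[\,|\omega_j-\omega'_j|\mid\omega,W]\le2|t_j|$. Thus $E\langle\omega-\omega',r\rangle\le2E\sum_j|t_j||r_j|$, and the Cauchy–Schwarz inequality completes the proof. □

**Lemma 3.** *Let $1\le k\le m$ and $\Gamma=\sqrt m\,\rho(m)$. Let $g$ be a random element of a finite subset of $\mathcal G$. Let $W=(W^0,\xi_1,\dots,\xi_k)$, where the $\xi_i$ are conditionally i.i.d. given $(g,W^0)$. Let $s_i=s(W^0,\xi_i)$ be a signed measure on $\mathcal X$ with bounded mass $a_i$, and write $\sigma_g=E[s_1\mid g,W^0]$. If $g'$ is a conditionally independent copy of $g$ given $W$, then*

$$E\,(\sigma_g-\sigma_{g'})(g-g')\le16\,\Gamma\sqrt{Ea_1^2/k}.$$

*Proof.* The measure $\hat\sigma=\operatorname{avg}_is_i$ is a function of $W$. The pair $(g,g')$ is exchangeable given $W$, and $E(\sigma_g-\hat\sigma)g=0$. Hence

$$E(\sigma_g-\sigma_{g'})(g-g')=2E(\sigma_g-\hat\sigma)(g-g')=2E(\hat\sigma-\sigma_g)g'\le2E\sup_{h\in\mathcal G}(\hat\sigma-\sigma_g)h.$$

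Symmetrize conditionally on $(g,W^0)$ and apply Lemma 1. Since $\|a\|_1\le\sqrt m\,\|a\|_2$, the last expression is at most $(16\Gamma/k)E\|a\|_2$. Finally, $E\|a\|_2\le\sqrt{kEa_1^2}$. □

**Proof of Theorem 2.**

*Proof.* Put

$$\beta=1+\kappa,\qquad m=\lceil M/\beta\rceil,\qquad\rho=\rho(m),\qquad\Gamma=\rho\sqrt m.$$

For $h\in\mathcal G$, write $F_j(h)=F_{y_j}(h)$. Let $p_{h,j}$ be the probability measure on $\{y_j\}\times\mathcal Z$ with density $e^{h-F_j(h)}$. If $q_j$ is a finite mixture of such measures, then the definition of $p_{h,j}$ and the convexity of $D$ give

$$D(q_j\|p_{h,j})=F_j(h)-q_jh-H(q_j)\in[0,\kappa].\tag{7}$$

In particular,

$$0\le D(p_{h,j}\|p_{h',j})=F_j(h')-F_j(h)+p_{h,j}(h-h').\tag{8}$$

Let $\phi_j(h)=D(\nu_j\|p_{h,j})$. By Equation (7), we must show that

$$S:=E\sup_{h\in\mathcal G}\langle\omega,\phi(h)\rangle\lesssim\min\{1,b\}\,\rho M.$$

*Step 1: The case $b\le1$.* On $\{y_j\}\times\mathcal Z$, put $w_j=h-g_{\lambda_0}-\nu_j(h-g_{\lambda_0})$. Then $|w_j|\le b$ and

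$$\phi_j(h)=\log\big(1+\nu_j(e^{w_j}-1-w_j)\big).$$

We use the scalar contraction inequality ([25], Theorem 7): applying $L$-Lipschitz functions to the coordinates multiplies a Rademacher average by at most $L$.

First remove $\log(1+\cdot)$, which is 1-Lipschitz on $[0,\infty)$. Next move the integrals $\nu_j$ outside the supremum by Jensen's inequality. Then remove $e^w-1-w$, which is $2b$-Lipschitz on $[-b,b]$. With independent $x_j\sim\nu_j$, we obtain

$$S\le2b\,E\sup_h\sum_j\omega_j\big(h(x_j)-\nu_jh\big)\le4bM\rho(M)\le16\,b\rho M.$$

*Step 2: Choice of scales.* From now on, $b>1$. Since $\sup_{h,h',x}|h(x)-h'(x)|=2\rho(1)$, Equation (2) gives $b\le4\rho(1)\le16\Gamma$. Hence

$$\beta\le2b\le32\Gamma.\tag{9}$$

If $\beta\le32\rho$, then $S\le\kappa M\le32\rho M$ and we are done. So assume $\beta>32\rho$. Equation (9) then forces $m\ge2$. Thus $m\le2M/\beta$, and

$$\Gamma\sqrt{\beta M}\le\sqrt2\,\rho M.\tag{10}$$

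Let $\delta_l=2^{-l}\beta$, and let $L$ be the largest integer with $\delta_L\ge8\rho$. For each $\omega$, choose $g=g(\omega)\in\mathcal G$ maximizing $\langle\omega,\phi(g)\rangle$. For a general class, use near-maximizers. Then $g$ takes finitely many values.

In Steps 3–5 we fix a level $l\in\{0,\dots,L\}$ and write $\delta=\delta_l$ and $n=\lceil64\Gamma^2/\delta^2\rceil$. By Equation (9) and the choice of $L$,

$$n\le m,\qquad n\lesssim\Gamma^2/\delta^2,\qquad\Gamma/\sqrt n\le\delta/8.$$

*Step 3: Imputed samples.* Given $\omega$, draw i.i.d. pairs $U_i=(J_i,X_i)$, with $J_i$ uniform on $\{1,\dots,M\}$ and $X_i\sim p_{g,J_i}$. Put $q^{(i)}_j=E[p_{g,j}\mid U_1,\dots,U_i]$.

For $1\le i\le n$, apply Lemma 3 to $U_1,\dots,U_i$, with $W^0$ constant and with the unit masses at $X_1,\dots,X_i$ as the signed measures. Here $\sigma_g=\operatorname{avg}_jp_{g,j}$. By Equation (8),

$$E\operatorname{avg}_j\big[D(p_{g,j}\|p_{g',j})+D(p_{g',j}\|p_{g,j})\big]=E(\sigma_g-\sigma_{g'})(g-g')\le16\Gamma/\sqrt i.$$

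The two terms on the left have equal expectations. Averaging over $g'$ and using the convexity of $D$ in each argument, we get

$$E\operatorname{avg}_jD(q^{(i)}_j\|p_{g,j})\le\frac{8\Gamma}{\sqrt i},\qquad E\operatorname{avg}_jD(p_{g,j}\|q^{(i)}_j)\le\frac{8\Gamma}{\sqrt i}.$$

Set $W^0=(U_1,\dots,U_n)$, $q_j=q^{(n)}_j$ and $v_j(h)=D(q_j\|p_{h,j})\in[0,\beta]$. The first inequality gives

$$E\operatorname{avg}_jv_j(g)\le\delta.\tag{11}$$

The second inequality, the chain rule and Equation (9) give

$$I(\omega;W^0)=\sum_{i=0}^{n-1}E\operatorname{avg}_jD(p_{g,j}\|q^{(i)}_j)\le\kappa+16\Gamma\sqrt n\lesssim\Gamma^2/\delta.\tag{12}$$

*Step 4: A mean square bound for $v$.* Take the next $n$ pairs $U_{n+1},\dots,U_{2n}$. To each attach a mark $\chi_i\in\{0,1\}$, which equals 1 with probability $v_{J_i}(g)/\beta$, using an independent coin. Let $W'$ consist of $W^0$, these pairs and their marks.

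Apply Lemma 3 with $s_i=\beta\chi_i(\delta_{X_i}-q_{J_i})$, where $\delta_{X_i}$ is the unit mass at $X_i$. Then

$$\sigma_g=\operatorname{avg}_jv_j(g)\,(p_{g,j}-q_j),$$

and Equation (11) gives $Ea_1^2\le4\beta\delta$.

By Equations (7) and (8),

$$v_j(g)-v_j(g')\le(p_{g,j}-q_j)(g-g').$$

Multiply this by $v_j(g)\ge0$, and add the same inequality with $g$ and $g'$ interchanged. Averaging over $j$ yields

$$\operatorname{avg}_j\big(v_j(g)-v_j(g')\big)^2\le(\sigma_g-\sigma_{g'})(g-g').$$

The expectation of the left side is twice the expected average conditional variance given $W'$. Hence

$$E\operatorname{avg}_j\operatorname{Var}\big(v_j(g)\mid W'\big)\le16\Gamma\sqrt{\beta\delta/n}\le2\beta\delta\,2^{-l/2}.\tag{13}$$

Each mark equals 1 with probability at most $2^{-l}$, so $H(\chi_i)\le2^{-l}(l+1)$. The two blocks of $n$ pairs are conditionally i.i.d. given $\omega$. Equation (12) therefore gives

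$$I(\omega;W')\le2I(\omega;W^0)+n2^{-l}(l+1)\lesssim\frac{\Gamma^2}\delta\Big(1+\frac{l+1}\beta\Big).\tag{14}$$

*Step 5: The linear part at coarse levels.* Call level $l$ *coarse* if $\delta_l\ge1$ and $l<L$, and *fine* otherwise. This step is performed only at coarse levels.

Let $u_j(h)=\phi_j(h)-v_j(h)\in[-\beta,\beta]$. By Equation (7),

$$u_j(h)-u_j(h')=(q_j-\nu_j)(h-h').$$

Let $k=\min\{m,n\lceil\delta\rceil\}$. Draw $k$ new independent uniform indices $J'_i$. Using independent coins, draw signs $\chi'_i$ with conditional means $u_{J'_i}(g)/\beta$. Let $W''$ consist of $W^0$, these indices and these signs.

Apply Lemma 3 with $s_i=\beta\chi'_i(q_{J'_i}-\nu_{J'_i})$. Now $a_i\le2\beta$ and $\sigma_g=\operatorname{avg}_ju_j(g)(q_j-\nu_j)$, so that

$$(\sigma_g-\sigma_{g'})(g-g')=\operatorname{avg}_j\big(u_j(g)-u_j(g')\big)^2.$$

It follows that

$$E\operatorname{avg}_j\operatorname{Var}\big(u_j(g)\mid W''\big)\le16\beta\Gamma/\sqrt k\le16\beta\rho+2\beta\sqrt\delta.\tag{15}$$

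The new indices are independent of $(\omega,W')$. The signs add at most $k\log2\lesssim n\delta\lesssim\Gamma^2/\delta$ to the mutual information.

*Step 6: Chaining.* Perform these constructions for $l=0,\dots,L$, independently across levels given $\omega$. Write $q^l$ and $v^l$ for the objects at level $l$. Let $W_l=(W',W'')$ at a coarse level and $W_l=W'$ at a fine level. Add a coarse level $l=-1$, with $W_{-1}$ constant and $\delta_{-1}=2\beta$. By Equation (14) and Step 5,

$$I_l:=I(\omega;W_l)\lesssim\frac{\Gamma^2}{\delta_l}\Big(1+\frac{l+1}\beta\Big).\tag{16}$$

Define residuals $r^l\in\mathbb R^M$ and reference measures $\bar q^{\,l}$ by

$$\begin{aligned}r^l&=\phi(g)-E[\phi(g)\mid W_l],&\bar q^{\,l}&=\nu&&\text{at coarse levels},\\ r^l&=v^l(g)-E[v^l(g)\mid W_l],&\bar q^{\,l}&=q^l&&\text{at fine levels}.\end{aligned}$$

By Equation (7), in both cases $r^l_j$ equals $F_j(g)-\bar q^{\,l}_jg$ plus a function of $W_l$.

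Let $e_l^2=E\operatorname{avg}_j(r^l_j)^2$. Further conditioning decreases expected variance, and $\phi=u+v$. Equations (13) and (15), together with $e_{-1}\le\beta$, thus give

$$e_l\lesssim\sqrt{\beta\delta_l}\;c_l,\qquad c_l=\begin{cases}2^{-l/4}+\delta_l^{-1/4}+(\rho/\delta_l)^{1/2}&\text{at coarse levels},\\2^{-l/4}&\text{at fine levels}.\end{cases}\tag{17}$$

Now write

$$S=E\langle\omega,r^{-1}\rangle=\sum_{l=0}^LE\langle\omega,r^{l-1}-r^l\rangle+E\langle\omega,r^L\rangle.$$

Level $L$ is fine, so Equation (11) bounds the last term by $2M\delta_L\le32\rho M$.

The $j$th coordinate of $r^{l-1}-r^l$ is $(\bar q^{\,l}_j-\bar q^{\,l-1}_j)g$ plus a function of $W=(W_{l-1},W_l)$. Let $V(W)$ be the set of vectors obtained as $g$ runs over its finitely many values. Let $\tau_{l,j}$ be the mass of $\bar q^{\,l}_j-\bar q^{\,l-1}_j$. Conditional independence gives $I(\omega;W)\le I_{l-1}+I_l$.

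Apply Lemma 2. The shift that depends only on $W$ has zero correlation with $\omega'$. Lemma 1 and $m\le M$ bound what remains of the first term, and we obtain

$$E\langle\omega,r^{l-1}-r^l\rangle\le4\rho M\sqrt{E\operatorname{avg}_j\tau_{l,j}^2}+\sqrt{8M(I_{l-1}+I_l)}\,(e_{l-1}+e_l).\tag{18}$$

Consider the first term of Equation (18). The coarse levels form an initial segment, on which $\tau_{l,j}=0$. At the first fine level, $\tau_{l,j}\le2$. At each later level, $\delta_{l-1}<1$, and Pinsker's inequality gives

$$\tau_{l,j}\le\sqrt{2v^l_j(g)}+\sqrt{2v^{l-1}_j(g)}.$$

By Equation (11), $E\operatorname{avg}_j\tau_{l,j}^2\le12\delta_l$ at these levels. The first terms therefore sum to at most $C\rho M$.

By Equations (16) and (17), the second terms sum to at most

$$C\,\Gamma\sqrt{\beta M}\,\sum_{l=-1}^Lc_l\sqrt{1+(l+2)/\beta}.$$

At a coarse level, $2^l\le\beta$, so the square root is at most $\sqrt3$. Also $\delta_l\ge\max\{1,8\rho\}$ there, so the three parts of $c_l$ form geometric series with bounded sums. The fine levels contribute at most $\sum_{l\ge0}2^{-l/4}\sqrt{l+3}<\infty$. Equation (10) now gives $S\lesssim\rho M$. □

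**Proof of Theorem 1.**

*Proof.* Let $\tilde p$ be the empirical distribution. The log partition function cancels, so

$$G:=\sup_{\lambda\in\Omega}\big[\Delta(\lambda)-\tilde{\mathcal L}(\lambda)+\tilde{\mathcal L}(\hat\lambda)\big]=\sup_{\lambda\in\Omega}(E_{\tilde p}-E_{p_0})\big[F_y(g_\lambda)-F_y(g_{\hat\lambda})\big].$$

The term involving $\hat\lambda$ has mean zero. Symmetrization gives

$$EG\le2E\sup_{g\in\mathcal G}\operatorname{avg}_j\omega_jF_{y_j}(g).$$

Take $\lambda_0=\hat\lambda$, and split $F_{y_j}(g)$ into $\nu_jg$ and $F_{y_j}(g)-\nu_jg$. By Jensen's inequality, the first part contributes at most $2\mathcal R_M(P_0)$. Theorem 2 bounds the second part. Hence $EG\le\varepsilon_M$. Since $\Delta(\lambda^*)\le G$, the bound in expectation follows.

We have $|F_y(g_\lambda)-F_y(g_{\hat\lambda})|\le2B$, so changing one observation changes $G$ by at most $4B/M$. McDiarmid's inequality [26] gives $P(G>EG+t)\le\exp(-Mt^2/(8B^2))$, which proves Equation (5). □

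Both lower bounds follow from the next lemma, a form of Assouad's argument.

**Lemma 4.** *Let $\mathcal Y$ and $\mathcal Z$ be finite with counting measure, and let $|g_\lambda|\le B$ on $\Omega$. Let $p^\circ$ be a distribution on $\mathcal Y$ that gives mass $1/(4n)$ to each of $2n$ distinct points $(e,s)$, where $e\in\{1,\dots,n\}$ and $s=\pm1$. Put*

$$\Psi(\lambda)=E_{p^\circ}\log p_\lambda(y),\qquad\ell_e(\lambda)=\frac12\log\frac{p_\lambda(e,+1)}{p_\lambda(e,-1)},\qquad\gamma=\frac1{64}\min\{1,\sqrt{n/M}\}.$$

*Suppose that for every $\sigma\in\{\pm1\}^n$ there is $\lambda\in\Omega$ with*

$$\Psi(\lambda)\ge\max_\Omega\Psi-\gamma B/256\qquad\text{and}\qquad\operatorname{avg}_e\sigma_e\ell_e(\lambda)\ge B/32.$$

*Then every estimate $\tilde\lambda\in\Omega$ satisfies $\sup_{p_0}E\,\Delta(\tilde\lambda)\ge\gamma B/256$.*

*Proof.* Let $p^\sigma(e,s)=(1+\gamma s\sigma_e)/(4n)$, and let $p^\sigma=p^\circ$ elsewhere. Then

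$$E_{p^\sigma}\log p_\lambda=\Psi(\lambda)+\frac\gamma2\operatorname{avg}_e\sigma_e\ell_e(\lambda).\tag{19}$$

By assumption, the maximum of this expression over $\Omega$ is at least $\max\Psi+3\gamma B/256$.

Draw $\sigma$ uniformly, and draw the data $Y$ from $(p^\sigma)^{\otimes M}$. Since $D(p^\sigma\|p^\circ)\le\chi^2(p^\sigma\|p^\circ)=\gamma^2/2$, we have $I(\sigma;Y)\le M\gamma^2/2$. Pinsker's inequality and the independence of the $\sigma_e$ give

$$\sum_eE\big(E[\sigma_e\mid Y]\big)^2\le2\sum_eI(\sigma_e;Y)\le M\gamma^2.$$

As $|\ell_e|\le B$, it follows that $E\operatorname{avg}_e\sigma_e\ell_e(\tilde\lambda)\le B\gamma\sqrt{M/n}\le B/64$. The expectation of Equation (19) at $\tilde\lambda$ is thus at most $\max\Psi+2\gamma B/256$. Subtracting proves the lemma. □

**Proof of Proposition 1.**

*Proof.* Let $n=\lfloor\log_2N\rfloor$. Index $2^n$ features by $r\in\{\pm1\}^n$, and set the others to zero. Put $f_r(e,s)=sr_e$. Add $K$ points at which all features vanish, and let them carry the remaining half of $p^\circ$.

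Then $\ell_e(\lambda)=\sum_r\lambda_rr_e$ and $\Psi=-\log(K+\sum_e2\cosh\ell_e)$. Thus $\Psi$ varies by at most $2ne^B/K$ on $\Omega$, which is below $\gamma B/256$ for large $K$. The vector with weight $B$ on the feature $r=\sigma$ has $\sigma_e\ell_e=B$ for all $e$. Lemma 4 applies. □

**Proof of Theorem 3.**

*Proof.* Let $\alpha=120\log2$, so that $\alpha>80$ and $e^\alpha$ is an integer. For $B<8\alpha$, the claim follows from Proposition 1. Otherwise, put

$$d=\lfloor B/(8\alpha)\rfloor,\qquad k=8d,\qquad T=\lfloor\log_2(N/k)\rfloor.$$

Then $B/2\le\alpha k\le B$. Since $k\le\sqrt N$, we have $Td\gtrsim(1+B)\log N$. It suffices to verify the hypothesis of Lemma 4 with $n=Td$.

*Step 1: A code.* Choose independent uniform subsets $S_1,\dots,S_k$ of $\{1,\dots,d\}$. For $u\in\{\pm1\}^d$, put $c_i(u)=\prod_{a\in S_i}u_a$. If $u$ is not the all-ones vector $\mathbf 1$, the $c_i(u)$ are independent uniform signs. Their sum then exceeds $k/2$ with probability at most $e^{-k/8}=e^{-d}$. By a union bound, we can fix the sets so that, with coordinatewise products,

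$$c(uu')=c(u)c(u'),\qquad\langle c(u),c(u')\rangle\le k/2\quad\text{for }u\ne u'.\tag{20}$$

*Step 2: The model.* Each pair $(y,z)$ will have a label $(t,w)\in\{1,\dots,T\}\times[-1,1]^k$. For $i\le k$ and $r\in\{\pm1\}^T$, define $f_{i,r}(y,z)=w_ir_t$. The other $N-k2^T$ features are zero. Then

$$g_\lambda(y,z)=\langle\theta_t,w\rangle,\qquad\text{where}\quad\theta_{t,i}=\sum_r\lambda_{i,r}r_t.$$

There are three types of observed points. For each, we specify the distribution of the label when $z$ is uniform on $\mathcal Z$.

1. For $y=(t)$, with $t\le T$, the label is $(t,c(u))$ with $u$ uniform.
2. For $y=(t,a,s)$, with $t\le T$, $a\le d$ and $s=\pm1$, the label is $(t,c(u)/2)$ with $u$ uniform subject to $u_a=s$.
3. For each of $K=\lceil T(2d+1)e^B\rceil$ further points, $t$ is uniform. Independently, the $w_i$ are i.i.d. on $\{-1,0,1\}$ with probabilities proportional to $e^{-\alpha},1,e^{-\alpha}$.

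All these probabilities are rational, so a single finite set $\mathcal Z$ realizes them. Let $p^\circ$ give mass $1/(2T)$ to each point of type 1 and mass $1/(4Td)$ to each point of type 2. The indices $e$ of Lemma 4 are the pairs $(t,a)$.

In this proof, normalize $F_y=\log\operatorname{avg}_ze^{g_\lambda(y,z)}$. Then $|F_y|\le B$ and $\log p_\lambda(y)=F_y-A$, where $A=\log\sum_ye^{F_y}$. The points of type 3 share the value

$$F_*=\log\operatorname{avg}_t\prod_{i=1}^k\frac{1+2e^{-\alpha}\cosh\theta_{t,i}}{1+2e^{-\alpha}}\ge0.$$

Put $o_t=\sum_i(|\theta_{t,i}|-\alpha)_+$. Jensen's inequality and the choice of $K$ give, respectively,

$$F_*\ge\operatorname{avg}_to_t-k,\qquad\log K+F_*\le A\le\log K+F_*+1.\tag{21}$$

*Step 3: Symmetry.* Given $v_1,\dots,v_T\in\{\pm1\}^d$, permute the coordinates of $\lambda$ by sending $(i,r)$ to $(i,r')$, where $r'_t=c_i(v_t)r_t$. This preserves $\Omega$ and multiplies $\theta_{t,i}$ by $c_i(v_t)$.

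By Equation (20), the permutation preserves $F_{(t)}$ and replaces $F_{(t,a,s)}$ by $F_{(t,a,sv_{t,a})}$. It also preserves $F_*$. Hence it preserves $A$ and $\Psi$, and it multiplies $\ell_{t,a}$ by $v_{t,a}$. It is therefore enough to show that a maximizer of $\Psi$ satisfies $\operatorname{avg}_{t,a}|\ell_{t,a}|\ge B/32$.

*Step 4: Maximizers are close to codewords.* Let $u_t$ maximize $\langle\theta_t,c(u)\rangle$, let $m_t$ be the maximum, and put $D_t=\|\theta_t-\alpha c(u_t)\|_1$. The identity $|x|=-x+2x_+$ gives

$$D_t=\sum_i|\theta_{t,i}c_i(u_t)-\alpha|\le\alpha k-m_t+2o_t.\tag{22}$$

Each $F_{(t,a,s)}$ is a function of $\theta_t$ that is $\frac12$-Lipschitz in the $\ell_1$ norm. By Equation (20), its average over $(a,s)$ takes the same value $\psi$ at all points $\theta_t=\alpha c(u)$. Also $F_{(t)}\le m_t$. Equations (21) and (22) now give, for all $\lambda\in\Omega$,

$$\Psi(\lambda)\le\operatorname{avg}_t\Big[\frac{m_t}2+\frac\psi2+\frac{D_t}4-o_t\Big]+k-\log K\le\frac{\alpha k+\psi}2+k-\log K-\frac14\operatorname{avg}_tD_t.$$

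For comparison, take $\lambda_{i,\mathbf 1}=\alpha$ for every $i$, with all other coordinates zero. This vector lies in $\Omega$, and it has $\theta_t=\alpha c(\mathbf 1)$ for every $t$. At this vector, $F_{(t)}\ge\alpha k-d$ and $F_*\le k\log2$. Hence

$$\max_\Omega\Psi\ge\frac{\alpha k-d+\psi}2-\log K-k-1.$$

It follows that every maximizer of $\Psi$ has $\operatorname{avg}_tD_t\le8k+2d+4\le9k$.

*Step 5: Decoding.* At the point $\theta_t=\alpha c(u_t)$, Equation (20) gives

$$F_{(t,a,u_{t,a})}\ge\alpha k/2-d,\qquad F_{(t,a,-u_{t,a})}\le\alpha k/4.$$

Thus $|\ell_{t,a}|\ge\alpha k/8-d/2$ there. The function $\ell_{t,a}$ is $\frac12$-Lipschitz in $\theta_t$. At a maximizer of $\Psi$, we conclude that

$$\operatorname{avg}_{t,a}|\ell_{t,a}|\ge\frac{\alpha k}8-5k\ge\frac{\alpha k}{16}\ge\frac B{32}.$$

Lemma 4 completes the proof. □

**Proof of Theorem 4.**

*Proof.* Let $x_i=(y_i,z_i)$, for $i\le M+1$, be i.i.d. from $P_0$. Then

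$$(M+1)\,E\,E_{p_0}\log\frac{p_{\hat\lambda}(y)}{\bar p(y)}\le E\log\frac{\prod_ip_{\hat\lambda}(y_i)}{Q(y_1,\dots,y_{M+1})}\le E\log\frac{\prod_ip_{\hat\lambda}(x_i)}{Q(x_1,\dots,x_{M+1})}=\sum_{i=0}^ME\,E_{P_0}\log\frac{p_{\hat\lambda}(x)}{p_{\lambda_i}(x)}.$$

The first inequality uses the convexity of $-\log$ and the chain rule. The gap in the second is the expected divergence between $\prod_ip_{\hat\lambda}(z_i|y_i)$ and the conditional distribution of the hidden variables under $Q$, so it is nonnegative.

For $i\ge1$, let $\tilde P_i$ be the empirical distribution of $x_1,\dots,x_i$. Since $\lambda_i$ maximizes the complete data likelihood, the $i$th term is at most

$$E\,(\tilde P_i-P_0)(g_{\lambda_i}-g_{\hat\lambda})\le2\rho(i)\le8\rho(M)\sqrt{M/i},$$

by symmetrization and Equation (2). The term $i=0$ is at most

$$2\|g_{\hat\lambda}-g_{\lambda_0}\|_\infty\le4\rho(1)\le16\rho(M)\sqrt M.$$

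The sum is thus at most $16\rho(M)(M+\sqrt M)\le32M\rho(M)$. Dividing by $M+1$ proves the theorem. □
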